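# On the infinite-dimensional limit of Gács' quantum algorithmic entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gács defined an upper and a lower algorithmic entropy in each finite dimension. We fix a finitely supported state and take the limit superior of these entropies as the dimension grows. For the upper entropy, the limit is given up to an additive constant by one infinite-dimensional operator, relativized to the halting problem. For the lower entropy, no positive operator does this, computable or not. For every $n\ge2$ we construct two orthogonal $n$-qubit states such that passing to their equal superposition decreases the limit of the lower entropy by $2\log n+O(1)$. An operator allows a decrease of only one bit. We also prove that $2\log n$ is optimal up to an additive constant.

## 1 Preliminaries

By Levin's coding theorem, prefix complexity is the negative logarithm of a universal semimeasure. Gács [1] extended this description to quantum states. A positive operator $\sigma$ gives two entropies,
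$$
\overline H_\sigma(\psi)=-\langle\psi|(\log\sigma)\psi\rangle,\qquad
\underline H_\sigma(\psi)=-\log\langle\psi|\sigma\psi\rangle ,
$$
and Gács takes for $\sigma$ a universal matrix $\mu_N$ on each of the nested spaces $\mathcal H_N=\mathbb C^N$.

Infinite-dimensional versions were proposed by Tadaki [2], by Benatti, Khabbazi Oskouei and Shafiei Deh Abad [3], and by Takisaka [4]. Takisaka points out that one of Gács' proofs treats the sequence $(\mu_N)$ as though it were one operator [4, §3.2]. He therefore works with a single operator $\mu$ on the space $\mathcal H$ of all qubit strings. He proves its universality under an additional conjecture, and deduces that both entropies agree with prefix complexity on computable orthonormal systems.

We ask how far this replacement of a sequence by an operator can go. Call a state *finite* if it lies in some $\mathcal H_N$. For such a state, and for $H=\overline H$ or $H=\underline H$, put
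$$
H_\infty(\psi)=\limsup_{N\to\infty}H_{\mu_N}(\psi).
$$
The limit inferior would be uninformative, since arbitrarily large numbers $N$ encode a given rational vector.

**Problem 1.1.** Is there an operator $\sigma$ on $\mathcal H$ such that $H_\infty=H_\sigma+O(1)$ on finite states?

Classically the answer is yes. Following Muchnik [5] and Vereshchagin [6], Bienvenu, Muchnik, Shen and Vereshchagin [7] proved that $\limsup_N K(x|N)=K'(x)+O(1)$. Here and below, a prime denotes relativization to the halting problem $\mathbf 0'$. The natural candidate is therefore $\mu'$. We know of no earlier treatment of the quantum question. Its answer turns out to be different for the two entropies.

**Theorem 1.2.** *For every finite state $\psi$,*
$$\overline H_\infty(\psi)=\overline H_{\mu'}(\psi)+O(1).$$

**Theorem 1.3.** *For every $n\ge1$ and every $n$-qubit state $\psi$,*
$$
\underline H_\infty(\psi)-O(1)\le \underline H_{\mu'}(\psi)\le \underline H_\infty(\psi)+2\log n+O(1).
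$$

Our main example shows that no operator improves on this error.

**Theorem 1.4.** *For every $n\ge2$ there are orthogonal $n$-qubit states $\phi_+,\phi_-$ with*
$$
\underline H_\infty(\phi_\pm)=n+K'(n)+O(1),\qquad
\underline H_\infty\Big(\frac{\phi_++\phi_-}{\sqrt2}\Big)=n+K'(n)-2\log n+O(1).
$$
*Consequently, if $\sigma$ is any positive operator and $a\le \underline H_\sigma-\underline H_\infty\le b$ on all $n$-qubit states, then $b-a\ge2\log n-O(1)$.*

The constants do not depend on $n$, $\psi$ or $\sigma$. No computability or trace condition is imposed on $\sigma$, so changing the definition of lower-semicomputability for infinite-dimensional operators cannot remove the obstruction. None of our proofs uses the conjecture of [4].

Section 2 collects the classical facts and defines the operators. Section 3 describes the limits by enumerable sets of constraints and then proves the three theorems in order. Section 4 discusses what remains open.

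## 2 Classical notions and Gács' operators

### 2.1 Limit complexity

We write $\log$ for the binary logarithm and $c$ for positive constants that may change from line to line. Let $K$ be prefix complexity and $\mathbf m$ a universal lower-semicomputable semimeasure. We use the following standard facts and their relativizations [8]:
$$
K(x)=-\log\mathbf m(x)+O(1),\qquad 2^{-K(z)}\mathbf m(x|z)\le c\,\mathbf m(x),\qquad K(n,K(n))=K(n)+O(1).
$$

**Theorem 2.1** ([7, Theorem 2]). *The functions $\liminf_N\mathbf m(x|N)$ and $\mathbf m'(x)$ agree up to constant factors.*

We also use Tarski's theorem that the first-order theory of the ordered field of reals is decidable.

### 2.2 The operators

Let $\mathcal Q_n=(\mathbb C^2)^{\otimes n}$ and $\mathcal H=\bigoplus_n\mathcal Q_n$, and let $I_n$ be the projection onto $\mathcal Q_n$. List the computational basis of $\mathcal H$ as $e_1,e_2,\dots$ in length-lexicographic order. Let $\mathcal H_N$ be the span of $e_1,\dots,e_N$. An operator on some $\mathcal H_N$, extended by zero, is called *finite*. A *semi-density operator* is a positive operator of trace at most one.

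We abbreviate $|u\rangle\langle u|$ to $[u]$. A finite state $\psi$ is *elementary* if $[\psi]$ has complex-rational entries, and we encode it by that matrix. Elementary states are dense in the unit spheres of $\mathcal H_N$ and $\mathcal Q_n$. Summing over elementary states, define
$$
\mu_N=\sum_{\psi\in\mathcal H_N}\mathbf m(\psi|N)[\psi],\qquad
\mu=\sum_\psi\mathbf m(\psi)[\psi],\qquad
\mu'=\sum_\psi\mathbf m'(\psi)[\psi].
$$

For a bounded $\sigma\ge0$, the precise meaning of the upper entropy is
$$
\overline H_\sigma(\psi)=\sup_{\eta>0}\,-\langle\psi|\log(\sigma+\eta I)\psi\rangle .
$$
Both entropies are nonincreasing in $\sigma$, since the logarithm is operator monotone. Multiplying $\sigma$ by $c$ subtracts $\log c$ from both. Jensen's inequality gives $\underline H_\sigma\le\overline H_\sigma$.

An algorithm *lists* a finite operator by giving its size and programs for its entries. The next lemma is the argument of [1, Theorem 2].

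**Lemma 2.2.** *Suppose that an algorithm, on input $z$, lists finitely or infinitely many finite positive operators whose sum $A_z$ has trace at most one.*

1. *We have $2^{-K'(z)}A_z\le c\mu'$, even if the algorithm uses the oracle $\mathbf 0'$.*
2. *If it uses no oracle, and the operators listed on input $N$ act on $\mathcal H_N$, then $A_N\le c\mu_N$.*

*The constant depends only on the algorithm.*

**Proof.** Replace the $t$-th operator by a larger complex-rational matrix of the same size, adding at most $2^{-t}$ to its trace. Gaussian elimination writes this matrix as a nonnegative rational combination of projections onto elementary states. Half the total coefficient of $[\psi]$ is a semimeasure in $\psi$, lower-semicomputable uniformly in $z$. It is therefore at most $c\,\mathbf m'(\psi|z)$ in the first case and $c\,\mathbf m(\psi|N)$ in the second. ∎

Up to constant factors, $\mu_N$ is thus the matrix of [1, (2.3)], and $\mu$ is the operator built in the proof of [4, Proposition 3.9].

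Put $D=\sum_i2^{-i}[e_i]$, and let $D_N$ be the sum of its first $N$ terms. The lemma gives
$$
D_N\le c\mu_N,\qquad D\le c\mu',\qquad 2^{-n-K'(n)}I_n\le c\mu'. \tag{1}
$$

## 3 Quantization of limit complexity

### 3.1 Definition and some properties

In this subsection $H$ stands for either entropy. One inequality carries over from the classical case.

**Proposition 3.1.** *We have $H_\infty\le H_{\mu'}+O(1)$ on finite states. Both functions are finite and continuous on the unit sphere of each $\mathcal H_M$.*

**Proof.** Let $\rho_s$ be the sum of the first $s$ terms of $\mu'$. By Theorem 2.1 and (1), $\rho_s+D_N\le c\mu_N$ for all large $N$, with $c$ independent of $s$. For finite $\psi$ and large $N$, the operators $\rho_s+D_N$ and $\rho_s+D$ give $\psi$ the same entropy. Hence
$$
H_\infty(\psi)\le H_{\rho_s+D}(\psi)+\log c .
$$
As $s\to\infty$, the entropy on the right tends to $H_{\mu'+D}(\psi)\le H_{\mu'}(\psi)$. For $\underline H$ this is clear. For $\overline H$, note that $\overline H_D(\psi)<\infty$ and apply monotone convergence to
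$$
\overline H_D(\psi)-\overline H_{\rho_s+D}(\psi)
=\frac1{\ln2}\int_0^\infty\big\langle\psi\big|\big((D+tI)^{-1}-(\rho_s+D+tI)^{-1}\big)\psi\big\rangle\,dt .
$$

On the unit sphere of $\mathcal H_M$, the functions $\overline H_{\mu'}$ and $\overline H_{\mu_N}$, for $N\ge M$, are quadratic forms. By (1) their values lie in $[0,M+O(1)]$. They therefore have a common Lipschitz constant, which the limit superior inherits. For $\underline H$, apply the same reasoning to $\langle\psi|\mu'\psi\rangle$ and $\langle\psi|\mu_N\psi\rangle$, which lie in $[2^{-M}/c,1]$. ∎

For the opposite inequality we need an enumerable description of the limit.

**Definition 3.2.** A *request* is a pair $(\psi,r)$ of an elementary state and an integer. An operator $\sigma$ *meets* it if $H_\sigma(\psi)\le r$. A set $R$ of requests is *$H$-consistent* if each finite subset is met by a single finite semi-density operator. We put
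$$h_R(\psi)=\inf\{r:(\psi,r)\in R\},\qquad \inf\emptyset=\infty.$$

**Proposition 3.3.** *There is a $\mathbf 0'$-enumerable $H$-consistent set $R$ such that $h_R\le H_\infty+1$ on elementary states.*

**Proof.** We adapt the acceptable operations of [7]. That proof takes pointwise maxima of semimeasures. Operators have no such maxima, so we ask only for the existence of a suitable upper bound.

Consider triples $(\psi,r,M)$, where $(\psi,r)$ is a request and $\psi\in\mathcal H_M$. Call a finite set $S$ of triples *acceptable* if for every $N$ there is a semi-density operator $\sigma$ on $\mathcal H_N$ such that
$$
\sigma\ge\mu_N,\qquad H_\sigma(\psi)\le r\quad\text{for all }(\psi,r,M)\in S\text{ with }M\le N. \tag{2}
$$
The empty set is acceptable.

The semi-density operators on $\mathcal H_N$ form an effectively compact set, and each condition in (2) fails on an effectively open subset. Indeed, failure of $\sigma\ge\mu_N$ is witnessed by a complex-rational vector $v$ with $\langle v|\sigma v\rangle<\langle v|\mu_Nv\rangle$, and the right side is lower-semicomputable. The inequality $\overline H_\sigma(\psi)>r$ is witnessed by a rational $\eta$ in the definition of $\overline H$. The inequality $\underline H_\sigma(\psi)>r$ is a strict linear inequality in $\sigma$. Thus the unacceptable sets can be enumerated, and $\mathbf 0'$ decides acceptability.

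Go through all triples, and keep a triple if it forms an acceptable set with those already kept. Let $R$ consist of the requests in the kept triples. Taking $N$ large in (2) shows that $R$ is consistent.

If $H_\infty(\psi)<r$, choose $M$ so that $\psi\in\mathcal H_M$ and $H_{\mu_N}(\psi)\le r$ for all $N\ge M$. The condition imposed by $(\psi,r,M)$ then follows from $\sigma\ge\mu_N$. So this triple is kept. ∎

For the lower entropy we also need the converse.

**Proposition 3.4.** *If $R$ is $\mathbf 0'$-enumerable and $\underline H$-consistent, then $\underline H_\infty\le h_R+O(1)$ on elementary states.*

**Proof.** Given $N$, run the enumeration for $N$ steps, replacing $\mathbf 0'$ by its stage-$N$ approximation. Take the longest initial segment of the resulting list whose states lie in $\mathcal H_N$ and which is met by a semi-density operator on $\mathcal H_N$. By Tarski's theorem we can find this segment, and such an operator $\sigma_N$ with algebraic entries. Lemma 2.2 gives $\sigma_N\le c\mu_N$.

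Any finite initial segment of the true enumeration uses finitely many oracle answers, and is met by a finite semi-density operator. Hence $\sigma_N$ meets it for all large $N$. ∎

We obtain a limit form of [4, Proposition 3.10].

**Corollary 3.5.** *If $(\psi_i)$ is a computable orthonormal sequence of elementary states, given by their codes, then $H_\infty(\psi_i)=K'(i)+O(1)$ for both entropies.*

**Proof.** Take $R$ from Proposition 3.3 for $\underline H$. By consistency, $i\mapsto2^{-h_R(\psi_i)}$ is a semimeasure. It is lower-semicomputable in $\mathbf 0'$, so $K'(i)\le\underline H_\infty(\psi_i)+O(1)$. Conversely, $2^{-K'(i)}[\psi_i]\le c\mu'$, so Proposition 3.1 gives $\underline H_\infty(\psi_i)\le\overline H_\infty(\psi_i)\le K'(i)+O(1)$. ∎

### 3.2 The limit of the upper entropy

The operators that witness consistency may change arbitrarily as requests arrive. To apply Lemma 2.2 we must replace them by one increasing sequence. We control its trace with a relative entropy potential, a familiar device in online matrix learning [9].

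**Proof of Theorem 1.2.** Take $R$ from Proposition 3.3 for $\overline H$. Using $\mathbf 0'$, enumerate it as $(\psi_t,r_t)$, $t=1,2,\dots$. We define
$$
X_0=D,\qquad X_t=X_{t-1}+y_t[\psi_t]
$$
with rational $y_t\ge0$, chosen as follows.

The function $g_t(y)=\overline H_{X_{t-1}+y[\psi_t]}(\psi_t)$ involves only a positive definite finite block. It is computable, continuous and nonincreasing on $[0,\infty)$, and $g_t(y)\le-\log y$. So either $g_t(0)<r_t+1$, or some rational $y>0$ satisfies $r_t<g_t(y)<r_t+1$. Search for both alternatives in parallel. Set $y_t=0$ or $y_t=y$ according to which is verified first. In both cases
$$
\overline H_{X_t}(\psi_t)<r_t+1. \tag{3}
$$

We claim that $\sum_ty_t\le2e$. Fix $T$, and let $\sigma$ be a finite semi-density operator meeting the first $T$ requests. Restrict all operators to a space $\mathcal H_M$ that supports $\sigma$ and $\psi_1,\dots,\psi_T$. Put $\tau=\sigma+D_M$ and
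$$
\Phi(X)=\operatorname{Tr}(X\ln X-X\ln\tau-X).
$$
Since $D_M\le\tau$, we have $\Phi(X_0)\le0$. If $y_t>0$ and $0\le y\le y_t$, then $g_t(y)>r_t\ge\overline H_\tau(\psi_t)$, and so
$$
\frac{d}{dy}\Phi(X_{t-1}+y[\psi_t])=(\ln2)\big(\overline H_\tau(\psi_t)-g_t(y)\big)\le0 .
$$
Hence $\Phi(X_T)\le0$.

Let $a=\operatorname{Tr}X_T$. The relative entropy of the density matrices $X_T/a$ and $\tau/\operatorname{Tr}\tau$ is nonnegative, which gives
$$
\Phi(X_T)\ge a\ln\frac{a}{\operatorname{Tr}\tau}-a\ge a\ln\frac a{2e}.
$$
Thus $a\le2e$, proving the claim.

Lemma 2.2 now gives $D+\sum_ty_t[\psi_t]\le c\mu'$. By (3),
$$
\overline H_{\mu'}\le h_R+O(1)\le\overline H_\infty+O(1)
$$
on elementary states. Proposition 3.1 extends this to all finite states by continuity, and supplies the reverse inequality. ∎

### 3.3 An upper bound for the lower entropy

From now on, "meets" and "consistent" refer to $\underline H$. A request $(\psi,r)$ is then the linear constraint $\langle\psi|\sigma\psi\rangle\ge2^{-r}$. Meeting such constraints by an increasing sequence is a matrix analogue of online covering [10].

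**Lemma 3.6.** *There is an algorithm which, given $k\ge1$ and an enumeration of any set $S$ of requests, lists finite positive operators whose sum $Y$ satisfies $\operatorname{Tr}Y\le242k^2$. If $S$ is consistent, then also*
$$
\langle\psi|Y\psi\rangle+2^{-k}\ge2^{-r}\qquad\text{for all }(\psi,r)\in S.
$$

**Proof.** Put $\delta=2^{-k}$, $B=2^{k+10}$ and $L=\ln(9B/\delta)$. Then $L\le11k$ and $242k^2+2\le B$. For $\delta\le x\le B$ define
$$
\gamma(x)=\int_{\delta/3}^{3B}\frac{ds}{\sqrt s\,(x+s)}
=\frac2{\sqrt x}\Big(\arctan\sqrt{\tfrac{3B}x}-\arctan\sqrt{\tfrac\delta{3x}}\Big)\ge\frac1{\sqrt x}.
$$
The inequality holds because the difference of arctangents is at least $\pi/3-\pi/6$.

Start with $X_0=\delta I$. Round $t$ proceeds as follows.

1. Search for $(\psi_t,r_t)\in S$ with $\langle\psi_t|X_{t-1}\psi_t\rangle<b_t$, where $b_t=2^{-r_t}$. A request may be used repeatedly.
2. If $b_1+\dots+b_t>242k^2$, abort.
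3. Put $u_t=\gamma(X_{t-1})^{-1}\psi_t$, list $[u_t]$, and set $X_t=X_{t-1}+[u_t]$.

Each $u_t$ is a finite vector with computable entries. If $\delta I\le X_{t-1}\le(B-1)I$, then the bound on $\gamma$ gives
$$
\|u_t\|^2\le\langle\psi_t|X_{t-1}\psi_t\rangle<b_t,\qquad
\langle u_t|X_{t-1}^{-1}u_t\rangle\le1. \tag{4}
$$
By step 2 the listed operators then have total trace at most $242k^2$, so $\delta I\le X_t\le(B-1)I$ as well. By induction these bounds hold throughout.

Now let $S$ be consistent, so that $b_t\le1$. Suppose the search succeeds in rounds $1,\dots,T$. Define $u_T$ and $X_T$ by the formulas of step 3 even if round $T$ aborts. By (4) we still have $X_T\le BI$. Let $\sigma$ be a finite semi-density operator meeting these $T$ requests, and work in a sufficiently large $\mathcal H_M$.

Write $G_s=(X_{t-1}+sI)^{-1}$. The integral formula for the logarithm and the formula for the inverse of a rank-one update give
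$$
\ln X_t-\ln X_{t-1}=\int_0^\infty\frac{[G_su_t]}{1+\langle u_t|G_su_t\rangle}\,ds .
$$
By (4) the denominator is at most $2$. Since $\int_{\delta/3}^{3B}ds/s=L$, the Cauchy–Schwarz inequality yields
$$
\begin{aligned}
\operatorname{Tr}\sigma(\ln X_t-\ln X_{t-1})
&\ge\frac12\int_{\delta/3}^{3B}\|\sigma^{1/2}G_su_t\|^2\,ds\\
&\ge\frac1{2L}\|\sigma^{1/2}\gamma(X_{t-1})u_t\|^2
=\frac{\langle\psi_t|\sigma\psi_t\rangle}{2L}\ge\frac{b_t}{2L}.
\end{aligned}
$$
Summing over $t$, we get $b_1+\dots+b_T\le2L\ln(B/\delta)\le242k^2$. So the algorithm never aborts. Each $b_t$ exceeds $\delta$, so only finitely many searches succeed. The last operator $X_t=\delta I+Y$ therefore meets every request. ∎

For the rest of Section 3, fix the set $R$ given by Proposition 3.3 for $\underline H$. Let $R_n$ consist of its requests with $\psi\in\mathcal Q_n$.

**Lemma 3.7.** *There is an integer $c_0$ such that, for every $n$, each finite subset of $R_n$ is met by a positive operator on $\mathcal Q_n$ of trace at most $2^{c_0-K'(n)}$.*

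**Proof.** For finite $S\subset R_n$, let $a(S)$ be the least trace of a positive operator on $\mathcal Q_n$ meeting $S$. The minimum is attained, and is computable from $S$ by Tarski's theorem. Hence $a_n=\sup_Sa(S)$ is lower-semicomputable in $\mathbf 0'$, uniformly in $n$.

Given finite sets $S_n\subset R_n$ for finitely many $n$, one semi-density operator $\sigma$ meets them all. Then $a(S_n)\le\operatorname{Tr}(I_n\sigma I_n)$ for each of these $n$. Thus $\sum_na_n\le1$, and the coding theorem applies. ∎

**Proof of Theorem 1.3.** The first inequality is Proposition 3.1. For the second, given $(n,i)$, apply Lemma 3.6 with $k=n$ to
$$
S_{n,i}=\{(\psi,\,r-i+c_0):(\psi,r)\in R_n\}.
$$
Call the output $Y_{n,i}$, and put $A_{n,i}=Y_{n,i}+2^{-n}I_n$. Its trace is at most $243n^2$, so Lemma 2.2 gives
$$
2^{-K'(n,i)}A_{n,i}\le c\,n^2\mu'.
$$

Take $i=K'(n)$, so that $K'(n,i)=i+O(1)$. By Lemma 3.7, $S_{n,i}$ is consistent. Hence $\langle\psi|A_{n,i}\psi\rangle\ge2^{i-c_0-r}$ for every $(\psi,r)\in R_n$. It follows that $\underline H_{\mu'}(\psi)\le r+2\log n+O(1)$. Since $h_R\le\underline H_\infty+1$, this proves the inequality for elementary states. Continuity gives the rest. ∎

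The loss can also be bounded in terms of the entropy alone.

**Corollary 3.8.** *If $\psi$ is a finite state and $j$ is an integer with $2^j>\underline H_\infty(\psi)+2$, then*
$$\underline H_{\mu'}(\psi)\le\underline H_\infty(\psi)+2j+K'(j)+O(1).$$

**Proof.** Apply Lemma 3.6 to $R$ with $k=2^j$. Its output satisfies $2^{-K'(j)}4^{-j}Y_j\le c\mu'$. If $\psi$ is elementary and $r=h_R(\psi)$, then $k\ge r+1$, so $\langle\psi|Y_j\psi\rangle\ge2^{-r-1}$. This gives the bound for elementary states, and continuity gives the rest. ∎

### 3.4 $\underline H_\infty$ is not the entropy of an operator

The parallelogram law shows that, for every positive $\sigma$ and all orthogonal states $\phi_\pm$,
$$
\underline H_\sigma\Big(\frac{\phi_++\phi_-}{\sqrt2}\Big)\ge\min\{\underline H_\sigma(\phi_+),\underline H_\sigma(\phi_-)\}-1. \tag{5}
$$
We construct states on which $\underline H_\infty$ violates (5).

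Our vectors come from the discrete Hilbert kernel. Its behaviour under truncation underlies Menshov's example on orthogonal series [11] and the unboundedness of triangular truncation [12]. It also gives lower bounds for matrix martingales [13, 14]. Here we combine it with a choice of signs that responds to the enumeration of $R$.

Fix $n\ge2$, and put $d=2^n$ and $m=d/4$. Let $f_1,\dots,f_d$ be the computational basis of $\mathcal Q_n$. Define $\kappa>0$ by $\kappa^{-2}=\sum_{l=1}^ml^{-2}$, so that $1/2\le\kappa^2\le1$. For $\varepsilon\in\{\pm1\}^d$ and $m<j\le3m$, set
$$
\alpha_j^\varepsilon=\kappa\sum_{l=1}^m\frac{\varepsilon_{j-l}}l f_{j-l},\qquad
\beta_j^\varepsilon=\kappa\sum_{l=1}^m\frac{\varepsilon_{j+l}}l f_{j+l},
$$
$$
v_j^\varepsilon=\frac{\alpha_j^\varepsilon-\beta_j^\varepsilon}{\sqrt2},\qquad
\chi^\varepsilon=\frac1{\sqrt d}\sum_{l=1}^d\varepsilon_lf_l .
$$
All four are elementary states. The state $\alpha_j^\varepsilon$ depends only on the first $j-1$ signs.

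**Lemma 3.9.** *For every $\varepsilon$,*
$$
|\langle\alpha_j^\varepsilon|\chi^\varepsilon\rangle|^2\ge\frac{n^2}{8d}\quad(m<j\le 3m),
\qquad\text{and}\qquad
\sum_{j=m+1}^{3m}[v_j^\varepsilon]\le50\,I_n .
$$

**Proof.** The first bound follows from $\sum_{l\le m}1/l\ge1+\frac12\log m=n/2$.

For the second, conjugate by the diagonal matrix of signs, so that all signs become $+1$. For $w\in\mathcal Q_n$, the numbers $\langle v_j|w\rangle$ are then values of a convolution of $w$ on $\mathbb Z$. Its Fourier multiplier has modulus
$$
\sqrt2\,\kappa\,\Big|\sum_{l=1}^m\frac{\sin l\theta}l\Big|.
$$
For $0<\theta\le\pi$, the terms with $l\le1/\theta$ contribute at most $1$ to the absolute value of the sum. By Abel summation the others contribute at most $\theta/\sin(\theta/2)\le\pi$. So the multiplier is bounded by $5\sqrt2$, and Parseval's identity gives $\sum_j|\langle v_j|w\rangle|^2\le50\|w\|^2$. ∎

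**Proof of Theorem 1.4.** Using $\mathbf 0'$, we enumerate a second set of requests $R^*$. For each pair $(n,i)$ with $n\ge2$, we start the following process once we discover that $K'(n)\le i$. All processes run in parallel. Put
$$
p=n+i-c_0-8,\qquad q=n+i+4-\lfloor2\log n\rfloor .
$$
The process keeps a string $x$ of signs, initially $m$ plus signs. An *extension* of $x$ is an element of $\{\pm1\}^d$ beginning with $x$. The stages are $j=m+1,\dots,3m$. At the start of stage $j$ the string $x$ has length $j-1$, so it determines a state $\alpha_j^x$.

1. Put $(\alpha_j^x,q)$ into $R^*$.
2. Wait until the enumeration of $R$ shows that $h_R(v_j^\varepsilon)\le p$ for at least half of the extensions $\varepsilon$ of $x$. Let $E_j$ be the set of extensions found by that time.
3. Put $Z_j(\varepsilon)=\#\{l:m<l\le j,\ \varepsilon\in E_l\}$. Append a sign to $x$ so that the average of $Z_j$ over the extensions of $x$ does not decrease.

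Step 3 is possible because the old average is the mean of the two candidate averages.

**Claim 1.** *$R^*$ is consistent.*

A process only appends signs. So there is one $\varepsilon(n,i)$ extending every value that its string takes. By Lemma 3.9, the operator $2^{-i-1}[\chi^{\varepsilon(n,i)}]$ meets all requests of that process, since $2^{-i-1}n^2/(8d)\ge2^{-q}$. A finite subset of $R^*$ is met by the sum of these operators over the processes involved. The trace of that sum is at most
$$
\sum_n\sum_{i\ge K'(n)}2^{-i-1}=\sum_n2^{-K'(n)}\le1 .
$$

**Claim 2.** *If $i=K'(n)$, the process waits forever in step 2 of some stage.*

Suppose that it completes all $2m$ stages. At stage $j$, adding the indicator of $E_j$ raises the current average by at least $1/2$, and step 3 does not lower it. So some $\varepsilon$ belongs to at least $m$ of the sets $E_j$.

By Lemma 3.7, there is $\sigma\ge0$ with $\operatorname{Tr}\sigma\le2^{c_0-i}$ and $\langle v_j^\varepsilon|\sigma v_j^\varepsilon\rangle\ge2^{-p}$ for all these $j$. Lemma 3.9 now gives
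$$
64\cdot2^{c_0-i}=m\,2^{-p}\le\sum_j\langle v_j^\varepsilon|\sigma v_j^\varepsilon\rangle\le50\cdot2^{c_0-i},
$$
a contradiction. This proves Claim 2.

Take $i=K'(n)$, and let $j$ and $x$ be the stage and string at which the process waits forever. Fewer than half of the extensions of $x$ satisfy $h_R(v_j^\varepsilon)\le p$. Pair each extension with the one obtained by reversing all signs after position $j$. In some pair, both members satisfy $h_R(v_j^\varepsilon)>p$.

The reversal fixes $\alpha=\alpha_j^x$ and negates $\beta=\beta_j^\varepsilon$. So the two vectors $v_j^\varepsilon$ of this pair are the orthogonal states
$$
\phi_\pm=\frac{\alpha\pm\beta}{\sqrt2},\qquad\text{and}\qquad \frac{\phi_++\phi_-}{\sqrt2}=\alpha .
$$

We now compute their limit entropies. Since $h_R\le\underline H_\infty+1$,
$$
\underline H_\infty(\phi_\pm)\ge p-1=n+K'(n)-O(1).
$$
The matching upper bound follows from (1) and Proposition 3.1. By Claim 1 and Proposition 3.4,
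$$
\underline H_\infty(\alpha)\le q+O(1)=n+K'(n)-2\log n+O(1).
$$
For the matching lower bound, Proposition 3.1 and (5) give $\underline H_{\mu'}(\alpha)\ge n+K'(n)-O(1)$. Theorem 1.3 then gives $\underline H_\infty(\alpha)\ge n+K'(n)-2\log n-O(1)$.

Finally, suppose that $a\le\underline H_\sigma-\underline H_\infty\le b$ on all $n$-qubit states. By (5),
$$
\underline H_\infty(\alpha)+b\ge\min\{\underline H_\infty(\phi_+),\underline H_\infty(\phi_-)\}+a-1 .
$$
Hence $b-a\ge2\log n-O(1)$. ∎

**Remark.** The example is extremal in two ways. By (1) and Proposition 3.1, the states $\phi_\pm$ have the largest limit entropy possible on $n$ qubits, up to a constant. By Theorem 1.3 and (5), the equal superposition of two orthogonal $n$-qubit states never lies more than $2\log n+O(1)$ below the smaller of their two values of $\underline H_\infty$.

## 4 Discussion and perspective

A single infinite-dimensional operator captures the limit of Gács' upper entropy, and the only cost is the oracle $\mathbf 0'$ that is already needed classically. For the lower entropy there is a further cost of $2\log n+O(1)$ on $n$ qubits. Corollary 3.5 shows that computable orthonormal sequences of elementary states, such as the one used in [4] to rule out a diagonal operator, do not detect this cost. These results give a reason for the preference for $\overline H$ expressed in [1].

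The lower limit still has an intrinsic description. By Propositions 3.3 and 3.4, on elementary states it is, up to an additive constant, the least function $h_R$ with $R$ consistent and $\mathbf 0'$-enumerable.

We leave two questions open. The first is how Theorem 1.2 should extend to states of infinite support, for which $\overline H_{\mu_N}$ is infinite and some truncation must be chosen. The second concerns Vereshchagin's identity $\limsup_NC(x|N)=C'(x)+O(1)$ for plain complexity [6]. We do not know whether it holds for the qubit complexity of Berthiaume, van Dam and Laplante [15].
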